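\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\CX}{\mathcal{X}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\E}{\mathbb{E}}

\title{The Learning Curve of ERM on Its Own Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is retrained on a dataset that grows by $n$ examples per round, and a fraction $\alpha$ of the new labels are its own predictions. Amin, Bie, Kong, Syed and Vassilvitskii showed that empirical risk minimization (ERM) can stall when $\alpha>1/2$, using an example whose outcome is decided by one biased random walk. We ask whether anything worse than this walk can happen, and what happens when the walk is fair.

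For every VC class with at least three functions, every tie-breaking rule and every $\alpha$, we determine the worst-case expected error of ERM after $t$ rounds, up to polylogarithmic factors for fixed VC dimension. It is $1/(nt)$ for fixed $\alpha<1/2$, it is $1/(n\sqrt t)$ at $\alpha=1/2$, and it levels off at $(2\alpha-1)/n$ above. Our bounds also match throughout the transitions between these regimes. At the critical point the slow rate is caused by rare runs: almost surely, ERM learns at the clean-data rate $\tilde O(1/t)$. We also show that ERM never collapses. For every $\alpha$, all of its classifiers simultaneously have error $O(d\log n/n)$ in VC dimension $d$.
\end{abstract}

\section{Introduction}

When the predictions of a deployed classifier find their way into its training set, retraining can confirm the mistakes it ought to correct. \citet{amin} introduced a PAC model of this loop. Each round adds $n$ examples to the dataset, and each of them is labeled by the latest classifier with probability $\alpha$ and by the true concept otherwise. They proved that for $\alpha>1/2$ the error of repeated ERM can stay at $\Omega(1/n)$ forever, and they designed other learners whose error vanishes. Later work has made those learners optimal.

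ERM remains the natural model of a practitioner who does not know that the data is contaminated, and little is known about it beyond that one example. The example has a single rare point. If the first classifier gets the point wrong, the lead of synthetic over natural labels there performs a random walk, and ERM stays wrong while the walk stays positive. In a rich class, ERM has more freedom. It can move from one wrong hypothesis to another, each time choosing the one that the noise currently favors, and then generate labels that support its choice. This suggests three questions.

\begin{itemize}\itemsep=0in
\item {\bf Collapse.} Can the mistakes spread, so that late classifiers are much worse than a classifier trained on one clean round?
\item {\bf Criticality.} At $\alpha=1/2$ the labels on the current mistakes are fair coin flips. Does ERM still learn, and how fast?
\item {\bf Universality.} Is the single random walk the worst case, or do other classes have other exponents?
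\end{itemize}

\subsection{Our Contributions}

\paragraph{No collapse.} For every $\alpha\in[0,1]$ and every class of VC dimension $d$, with probability $1-\delta$ all the classifiers that ERM ever outputs have error $O(d\log(n/\delta)/n)$ (Theorem~\ref{thm:nocollapse}).

\paragraph{The learning curve.} Write $\beta=2\alpha-1$ and
\[
\rho_\alpha(t)=\begin{cases}\min\left\{\dfrac1{\sqrt t},\ \dfrac1{|\beta|t}\right\}&\text{if }\alpha<1/2,\\[3mm]
\beta+\dfrac1{\sqrt t}&\text{if }\alpha\ge1/2.\end{cases}
\]
Our main result (Theorem~\ref{thm:main}) is that the worst-case expected error of ERM in round $t$ is $\rho_\alpha(t)/n$, up to polylogarithmic factors, for every nontrivial VC class and uniformly in $\alpha$, $n$ and $t$. A single rare point attains this rate, so the random walk is the worst case. The power of the logarithm depends on $d$.

\paragraph{Typical runs.} The upper bound follows from a tail inequality (Theorem~\ref{thm:tail}). At $\alpha=1/2$, the error exceeds $x/(nt)$ with probability $\tilde O(x^{-1/2})$. Thus the almost sure rate at the critical point is $\tilde O(1/t)$, although the worst-case rate in expectation is $t^{-1/2}$.

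\paragraph{Regret below the square root.} The main technical step concerns repeated ERM viewed as Follow the Leader. At $\alpha=1/2$, uniform convergence bounds its regret by $\tilde O(\sqrt V)$, where $V$ is its cumulative error. That is the size of the random walk itself, and is too large to be of use. We prove a bound of $\tilde O(V^{1/2-\gamma})$ with $\gamma=\gamma(d)>0$ (Proposition~\ref{prop:regret}).

\subsection{Related work}

\paragraph{PAC learning from synthetic labels.} The closest work is that of \citet{amin}. The model and the idea of our lower bound are theirs. They give no upper bound for ERM, and their lower bound is zero for $\alpha\le1/2$. \citet{nowicki} obtained the minimax rate $\Theta(\min\{1,d/(n(1+(1-\alpha)t))\})$ over all learners; see the account in \citet{wang}, who extend the theory to varying contamination and noisy synthetic labels. These learners compare new labels with the predictions of the previous classifier, which ERM does not do. \citet{dmitriev} study an online model in which an adversary replays earlier hypotheses. For $\alpha<1/2$ the labels have bounded noise, and the argument of \citet{massart} gives error $\tilde O(d/(\beta^2nt))$. We use that bound and improve $\beta^{-2}$ to the correct $|\beta|^{-1}$. We know of no earlier proof that repeated ERM is consistent for general VC classes at $\alpha=1/2$.

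\paragraph{Model collapse.} Recursive training can destroy a generative model \citep{shumailov}. Keeping all earlier data prevents this in linear regression and in regular parametric families \citep{gerstgrasser,dey}, but not for maximum likelihood in general \citep{barzilai}. Theorem~\ref{thm:nocollapse} shows that in realizable classification, finite VC dimension is enough. \citet{taori} prove stability of data feedback loops under a calibration assumption, which need not hold for hard classifiers such as ERM.

\paragraph{Techniques.} The monotonicity of regret that we use is the argument behind the be-the-leader lemma \citep{kalai}, and \citet{derooij} bound the regret of Follow the Leader by the number of leader changes. Lemma~\ref{lem:walk} is a quantitative form of a classical fact about moving boundaries \citep{novikov}, proved along the lines of \citet{denisov}. Lemma~\ref{lem:flat} bounds the probability of many simultaneous near-ties, using the parametrization of monotone maps due to \citet{minty}. \citet{ota} also studies Gaussian near-maximizers through convexity and finite-dimensional projections.

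\section{Repeated ERM Does Not Collapse}

\subsection{Setup}\label{sec:setup}

Let $F\subseteq\{0,1\}^{\CX}$ have VC dimension $d\ge1$ and satisfy the usual measurability conditions. Fix a distribution $D$ on $\CX$ and a true concept $f^*\in F$, and let $L(f)=\Pr_{x\sim D}[f(x)\ne f^*(x)]$. In round $s=0,1,\dots$ we draw points $x^s_i\sim D$ and coins $b^s_i\sim\mathrm{Bernoulli}(\alpha)$ for $i\in[n]$, all independently. The label of $x_i^s$ is $f_{s-1}(x^s_i)$ if $b^s_i=1$ and $f^*(x_i^s)$ otherwise. We set $f_{-1}=f^*$, so that round $0$ is clean.

\emph{Repeated ERM} outputs an $f_s\in F$ with the fewest mistakes on rounds $0,\dots,s$. Ties are broken by an arbitrary rule, which may use the ordered data and private randomness. All our results hold for every such rule.

\begin{theorem}\label{thm:nocollapse}
There is an absolute constant $C$ such that for all $\alpha\in[0,1]$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,
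\[
\sup_{t\ge0}L(f_t)\le \frac{Cd\log(n/\delta)}{n}.
\]
\end{theorem}

\paragraph{Error sets.} We identify $f\in F$ with its error set $\{x:f(x)\ne f^*(x)\}$. These sets form a family $\CE$ of VC dimension $d$, and $\emptyset\in\CE$. Let $E_s$ be the error set of $f_{s-1}$, the classifier \emph{in use during round $s$}, and let $\mu=nD$. Thus $E_0=\emptyset$ and $\mu(E_{s+1})=nL(f_s)$. The number of mistakes of $E$ in round $s$, minus that of $f^*$, is
\[
\ell_s(E)=\sum_{i=1}^n\indic{x^s_i\in E}\bigl(1-2b^s_i\indic{x^s_i\in E_s}\bigr).
\]
Define
\[
X_t(E)=\sum_{s<t}\ell_s(E),\qquad R_t=\sum_{s<t}\ell_s(E_s)-X_t(E_t),\qquad V_t=\sum_{s<t}\mu(E_s).
\]
The \emph{leader} $E_t$ minimizes $X_t$, so $X_t(E_t)\le X_t(\emptyset)=0$. The \emph{regret} $R_t$ starts at $0$ and is nondecreasing, because $X_{t+1}(E_{t+1})\le X_t(E_t)+\ell_t(E_t)$.

\paragraph{Reduction to finite problems.} Fix a horizon $T$ and $\delta\in(0,1/2]$. Put
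\[
m_0=\lceil(nT/\delta)^3\rceil,\qquad H=C_0\,d\log(nT/\delta),
\]
where $C_0$ is a large absolute constant. Call a problem \emph{finite} if $|\CX|\le m_0$. By Sauer's lemma, a finite problem has $|\CE|\le(m_0+1)^d$.

\begin{lemma}\label{lem:finite}
A run under $D$ can be coupled with a run under a random distribution $D'$ on at most $m_0$ points so that, except with probability $2\delta$, the runs output the same $f_0,\dots,f_{T-1}$, and the losses of every $f\in F$ under $D$ and $D'$ differ by at most $H/(nT)$.
\end{lemma}
\begin{proof}
Let $D'$ be uniform on a list of $m_0$ independent draws from $D$. The first $nT$ draws from $D'$ use distinct positions of the list except with probability $(nT)^2/m_0\le\delta$. Given that they do, they are i.i.d.\ from $D$. The claim about losses is the VC uniform convergence bound for the list.
\end{proof}

\paragraph{Concentration.} In a finite problem, call an event \emph{negligible} if its probability is $e^{-\Omega(H)}$. For large $C_0$, a union of $(2nT|\CE|)^{O(1)}$ negligible events has probability at most $\delta$. Consider an adapted sum of at most $5nT$ terms in $[-2,2]$, and let $\Sigma$ be the sum of their conditional second moments. The inequality of \citet{freedman}, with a union bound over dyadic values of $\Sigma$, shows that outside a negligible event
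\begin{equation}\label{eq:freedman}
\bigl|\text{sum}-\text{sum of conditional means}\bigr|\le\tfrac12\sqrt{H\Sigma}+H.
\end{equation}
We write $\lesssim$ for inequality up to an absolute constant, except in Appendix~\ref{app:regret}, where the constant may depend on $d$.

\subsection{An Inequality for the Leader}

A new leader must have done at least as well as the classifiers that were in use. The next lemma records what this implies. Note that for $\alpha\ge 1/2$ every term on its left side is nonnegative.

\begin{lemma}\label{lem:basic}
In a finite problem, with probability at least $1-\delta$, for all $0\le u\le t\le5T$,
\begin{multline}\label{eq:basic}
(R_t-R_u)+\bigl(X_u(E_t)-X_u(E_u)\bigr)+\sum_{u\le s<t}\bigl[\mu(E_t\setminus E_s)+\beta\mu(E_s\setminus E_t)\bigr]\\
\le\Bigl(H\sum_{u\le s<t}\mu(E_s\sd E_t)\Bigr)^{1/2}+H.
\end{multline}
On the same event, for all $t\le5T$,
\begin{equation}\label{eq:growth}
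\sqrt{t\mu(E_t)}\le\sqrt{V_t}+2\sqrt H,\qquad\text{and so}\qquad t\mu(E_t)\le2V_t+8H.
\end{equation}
\end{lemma}
\begin{proof}
The first two terms of \eqref{eq:basic} add up to $\sum_{u\le s<t}(\ell_s(E_s)-\ell_s(E_t))$. For fixed $E$, an example contributes $1-2b^s_i$ to $\ell_s(E_s)-\ell_s(E)$ if it lies in $E_s\setminus E$, contributes $-1$ if it lies in $E\setminus E_s$, and contributes $0$ otherwise. So round $s$ has conditional mean $-\beta\mu(E_s\setminus E)-\mu(E\setminus E_s)$, and its second moments add up to $\mu(E_s\sd E)$. Applying \eqref{eq:freedman} for all $u,t,E$ gives \eqref{eq:basic}.

Now take $u=0$ and $y=t\mu(E_t)$. Since $\beta\ge-1$, each bracket is at least $\mu(E_t)-\mu(E_s)$. Hence $y-V_t\le\sqrt H(\sqrt y+\sqrt{V_t})+H$. If $\sqrt y+\sqrt{V_t}\ge\sqrt H$, dividing by this quantity gives \eqref{eq:growth}. Otherwise \eqref{eq:growth} is immediate.
\end{proof}

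\begin{proof}[Proof of Theorem~\ref{thm:nocollapse}]
For each $t\ge1$, apply Lemmas~\ref{lem:finite} and~\ref{lem:basic} with horizon $t$ and confidence parameter $\delta/(6t^2)$, and let $H_t$ be the corresponding value of $H$. Put $a_t=V_t/t$ and $c_t=4\sqrt{H_t/t}$. With probability at least $1-\delta$, the original problem satisfies $\sqrt{\mu(E_t)}\le\sqrt{a_t}+c_t$ for all $t\ge1$. Then $a_1=0$ and
\[
a_{t+1}-a_t=\frac{\mu(E_t)-a_t}{t+1}\le\frac{2c_t\sqrt{a_t}+c_t^2}{t+1}.
\]
We have $\sum_tc_t/(t+1)\lesssim\sqrt{H_1}$ and $\sum_tc_t^2/(t+1)\lesssim H_1$. So for every $t$, the number $a^*=\max_{s\le t}a_s$ satisfies $a^*\lesssim\sqrt{H_1a^*}+H_1$, which gives $a^*\lesssim H_1$. It follows that $\mu(E_t)\lesssim H_1\lesssim d\log(n/\delta)$ for all $t$.
\end{proof}

In a finite problem, the same recursion shows that on the event of Lemma~\ref{lem:basic},
\begin{equation}\label{eq:bounded}
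\mu(E_t)\lesssim H\qquad\text{for all }t\le5T.
\end{equation}

\section{The Learning Curve}

We now turn to the rate at which the error falls. In the next two theorems $\Lambda=(K\log(3nt))^K$, where $K$ depends only on $d$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that for every class $F$ of VC dimension $d$ with $|F|\ge3$, every $\alpha\in[0,1]$ and all $n,t\ge1$,
\[
c\,\frac{\rho_\alpha(t)}n\ \le\ \sup_{D,\,f^*\in F}\E[L(f_t)]\ \le\ \Lambda\,\frac{\rho_\alpha(t)}n.
\]
\end{theorem}

\begin{theorem}\label{thm:tail}
For every class of VC dimension $d$, all $D$, $f^*$, $\alpha$, and all $n,t,x\ge1$,
\[
\Pr\Bigl[\max_{s\le t}\,ns\,L(f_s)\ge x\Bigr]\le\Lambda\Bigl(\frac1{\sqrt x}+|\beta|\Bigr).
\]
\end{theorem}

Taking $t=2^j$ and $x=\Lambda^2j^4$ and applying the Borel--Cantelli lemma gives the following.

\begin{corollary}
If $\alpha=1/2$, then almost surely $L(f_t)\le(\log nt)^{K'}/(nt)$ for all large $t$, where $K'$ depends only on $d$.
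\end{corollary}

\subsection{One Rare Point}

The lower bound adapts the construction of \citet{amin}. We tune the mass of the rare point to $t$ and $\alpha$, and we randomize the target so that tie-breaking plays no role. Throughout, $W_k$ is a random walk from $0$ whose steps are $+1$ with probability $\alpha$ and $-1$ otherwise.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $|F|\ge3$, some $f,f'\in F$ differ at a point $x_0$ and agree at a point $x_1$. Choose $f^*$ uniformly from $\{f,f'\}$. For an integer $1\le k\le t$, let $D$ put mass $p=k/(2nt)$ on $x_0$ and the rest on $x_1$.

With probability at least $1/2$, round $0$ does not contain $x_0$. Independently, by Markov's inequality, with probability at least $1/2$ the point $x_0$ occurs fewer than $k$ times in rounds $1,\dots,t$. Condition on a sequence of points with both properties. By induction, ERM is always correct at $x_1$ and follows any strict majority of the labels at $x_0$.

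Until $x_0$ occurs, the data does not depend on $f^*$. So the classifier in use when $x_0$ first occurs, or $f_t$ if it does not occur, is wrong at $x_0$ with probability $1/2$. The mistake persists as long as synthetic labels outnumber natural ones at $x_0$. Writing $s_j=\Pr[W_1,\dots,W_j>0]$ and $s_0=1$, we get
\[
\E[L(f_t)]\ge\frac{p\,s_{k-1}}8=\frac{k\,s_{k-1}}{16nt}.
\]
The ballot theorem gives $ks_{k-1}\ge ks_k=\E[W_k^+]$. Hence the worst-case error is at least $\max\{1,\max_{k\le t}\E[W_k^+]\}/(16nt)$.

If $\beta\ge0$, then $\E[W_t^+]\gtrsim\beta t+\sqrt t$, as required. If $-1/2\le\beta<0$, then $W_k-\beta k$ has mean $0$, variance at least $3k/4$ and fourth moment $O(k^2)$. Therefore $\E[W_k^+]\ge c_1\sqrt k-|\beta|k$ for an absolute $c_1>0$, and we take $k=\min\{t,\lfloor c_1^2/(4\beta^2)\rfloor\}$. If this $k$ is $0$, or if $\beta<-1/2$, then $t\rho_\alpha(t)\lesssim1$ and the bound $1/(16nt)$ suffices.
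\end{proof}

\subsection{Regret at the Critical Point}

There is a random walk in every problem. Call an example of round $s$ \emph{exposed} if it lies in $E_s$, and let $N_t$ count the exposed examples in rounds before $t$. Whether an example is exposed does not depend on its coin, and the coins of unexposed examples have no effect on the run. We may therefore draw the walk $W$ in advance and use its $k$th step as the sign $2b-1$ of the $k$th exposed example. Then $\sum_{s<t}\ell_s(E_s)=-W_{N_t}$, and $X_t(E_t)\le0$ becomes
\begin{equation}\label{eq:walk}
W_{N_t}\ge-R_t.
\end{equation}
So ERM can keep making mistakes only while the walk stays above minus the regret. By Lemma~\ref{lem:basic}, at $\alpha=1/2$ we have $R_t\lesssim\sqrt{HV_t}+H$. This gives no information, since $V_t\approx N_t$ and a fair walk typically stays above $-\sqrt{Hk}$. Any improvement in the exponent, however, forces the same decay as a constant boundary.

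\begin{lemma}\label{lem:walk}
Let $\alpha=1/2$, $h\ge1$ and $0<\gamma<1/2$. There is an absolute constant $C$ such that for every integer $x\ge1$,
\[
\Pr\bigl[W_k\ge-hk^{1/2-\gamma}\text{ for all }k\le x\bigr]\le(Ch/\gamma)^{1/(2\gamma)}\,x^{-1/2}.
\]
\end{lemma}

\begin{proposition}\label{prop:regret}
For every $d$ there are $K_1$ and $\gamma\in(0,1/2)$ such that in every finite problem with $\alpha=1/2$, with probability at least $1-2\delta$,
\[
R_t\le(K_1H)^{K_1}(1+V_t)^{1/2-\gamma}\qquad\text{for all }t\le T.
\]
\end{proposition}

The proofs are in Appendices~\ref{app:walk} and~\ref{app:regret}. The idea behind the proposition is as follows. Once the leader is correct on a region, that region receives only correct labels, so later leaders can hardly afford to be wrong on it. The error sets therefore nearly form a decreasing chain.

Cut a time window into $M$ slots. Regret close to $\sqrt V$ requires many slots in each of which the leader drops about a $1/M$ fraction of its error set. The leaders before and after such a drop were nearly tied shortly before it. Yet the dropped region carries old noise of size $\sqrt{V/M}$, which is much larger than the margin of the tie. We show that $Q$ such coincidences on nearly disjoint regions have probability at most $e^{-Q}$.

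The difficulty is that the learner's own past behavior shifts the losses, and could in principle cancel the noise. We use the discrepancy theory of VC classes to describe these shifts in far fewer than $Q$ bits, and then take a union bound.

\subsection{From Regret to Error}

In both proofs below, take $T=t+1$ and $\delta=(nT)^{-2}$. Except with probability $2\delta$, Lemma~\ref{lem:finite} changes each $nsL(f_s)$ by at most $H$, so we may assume that the problem is finite. We write $\mathrm{poly}(H)$ for a quantity bounded by $(KH)^K$ with $K$ depending only on $d$.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Apply \eqref{eq:freedman} to the counts of exposed examples and use \eqref{eq:bounded}. For any $\alpha$, with probability $1-O(\delta)$,
\begin{equation}\label{eq:counts}
V_s\lesssim N_s+H\quad\text{and}\quad N_{s+1}-N_s\lesssim H\qquad\text{for all }s\le T.
\end{equation}

\emph{The critical case.} Let $\alpha=1/2$. For each $1\le k\le N_T$ there is an $s\le T$ with $0\le k-N_s\lesssim H$. By \eqref{eq:walk}, \eqref{eq:counts} and Proposition~\ref{prop:regret},
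\[
W_k\ge-R_s-O(H)\ge-\mathrm{poly}(H)\,k^{1/2-\gamma}.
\]
Lemma~\ref{lem:walk} now gives $\Pr_{1/2}[N_T\ge x]\le\mathrm{poly}(H)x^{-1/2}+O(\delta)$ for every integer $x\ge1$.

\emph{General $\alpha$.} The event $\{N_T\ge x\}$ is determined by the points, the private randomness and the first $x$ steps of $W$. The likelihood ratio of these steps under $\alpha$ and under $1/2$ is
\[
(1+\beta)^{(x+W_x)/2}(1-\beta)^{(x-W_x)/2}\le e^{\beta W_x}.
\]
Suppose that $\beta^2xH\le1$. Then the ratio is at most $e^2$ when $|W_x|\le2\sqrt{xH}$, and by Hoeffding's inequality this condition fails with negligible probability under $\alpha$. So $\Pr_\alpha[N_T\ge x]\le\mathrm{poly}(H)x^{-1/2}+O(\delta)$. For larger $x$, use the bound at $\lfloor1/(\beta^2H)\rfloor$; if that number is $0$, then $|\beta|\sqrt H>1$. In all cases,
\[
\Pr\nolimits_\alpha[N_T\ge x]\le\mathrm{poly}(H)\bigl(x^{-1/2}+|\beta|\bigr)+O(\delta).
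\]

By \eqref{eq:growth} and \eqref{eq:counts}, $\max_{s\le t}nsL(f_s)\lesssim N_T+H$ with probability $1-O(\delta)$. The theorem is trivial if $x\lesssim H$ or $x>nt$. In the remaining range $\delta\le x^{-1/2}$, and the theorem follows from the last display.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $y=\sqrt t$ if $\beta\ge0$, and $y=\min\{\sqrt t,1/|\beta|\}$ if $\beta<0$. We claim that $ntL(f_t)\lesssim Hy^2$ with probability $1-O(\delta)$. The bound $Ht$ follows from \eqref{eq:bounded}. If $\beta<0$, then $\ell_s(E)$ has conditional mean at least $|\beta|\mu(E)$, and its second moments add up to $\mu(E)$. Since $X_T(E_T)\le0$, \eqref{eq:freedman} gives $|\beta|T\mu(E_T)\le\sqrt{HT\mu(E_T)}+H$, and so $T\mu(E_T)\lesssim H/\beta^2$. This proves the claim.

Integrating Theorem~\ref{thm:tail} up to $x=O(Hy^2)$, we obtain
\[
nt\,\E[L(f_t)]\le\mathrm{poly}(H)\bigl(y+|\beta|y^2\bigr)+O(\delta nt)\le\mathrm{poly}(H)\,t\rho_\alpha(t).\qedhere
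\]
\end{proof}

\section{Conclusion}

Up to polylogarithmic factors, repeated ERM does no worse on any fixed VC class than it does on one rare point. It never collapses, it is consistent for all distributions exactly when $\alpha\le1/2$, and its learning curve changes form in a window of width $t^{-1/2}$ around the critical point. In expectation, the critical point costs more in classification than in mean estimation. The exact variance formula of \citet{amin} for the sample mean is of order $(\log t)/t$ at $\alpha=1/2$, whereas ERM loses a factor of $\sqrt t$.

We have not determined the dependence on the VC dimension. It is linear in Theorem~\ref{thm:nocollapse}, but our proof of Theorems~\ref{thm:main} and~\ref{thm:tail} gives a power of the logarithm that is exponential in $d$. A bound on the critical regret that is polynomial in $d\log(nt)$ would remove this loss.

\appendix

\section{Probabilistic Lemmas}

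\subsection{A Walk Above a Moving Boundary}\label{app:walk}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $\zeta$ be the first $k$ with $W_k<-hk^{1/2-\gamma}$. Let $p_k=\Pr[\zeta>k]$ and $S=\max\{1,\max_{k\le x}\sqrt k\,p_k\}$. Both $W_k^+$ and $\indic{\zeta>k}$ are increasing functions of the steps. For $k\le x$, Harris's inequality and optional stopping therefore give
\[
\sqrt k\,p_k\lesssim\E[W_k^+]\,p_k\le\E[W^+_{\zeta\wedge k}]=\E[W^-_{\zeta\wedge k}]\le2h\,\E\bigl[(\zeta\wedge x)^{1/2-\gamma}\bigr].
\]
For all $y>0$ we have $\Pr[\zeta\wedge x>y]\le\min\{1,2S/\sqrt y\}$. Integrating shows that the last expectation is $O(S^{1-2\gamma}/\gamma)$. So $S\lesssim hS^{1-2\gamma}/\gamma$, which gives $S\le(Ch/\gamma)^{1/(2\gamma)}$.
\end{proof}

\subsection{Many Near-Ties Are Unlikely}

A vector $w$ is an \emph{$\varepsilon$-subgradient} of $\Phi$ at $\omega$ if $\Phi(\omega')\ge\Phi(\omega)+\ip{w}{\omega'-\omega}-\varepsilon$ for all $\omega'$. The bound below does not depend on the ambient dimension $p$.

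\begin{lemma}\label{lem:flat}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $Q\ge2$, $0<a\le\bar a$ and $0<g\le c_0\bar a(a/\bar a)^4$. Let $\Phi:\mathbb R^p\to\mathbb R$ be convex, and fix a finite collection of parallelepipeds $\Pi=z_0+\sum_{j=1}^Q[0,1]z_j$ in $\mathbb R^p$. Call $\omega$ \emph{flat} if some $\Pi$ in the collection satisfies the following:
\begin{enumerate}\itemsep=0in
\item[(i)] all eigenvalues of the Gram matrix of $z_1,\dots,z_Q$ are at least $a^2$;
\item[(ii)] every $w\in\Pi$ has $\|w\|\le\bar a\sqrt Q$ and $|\ip\omega w|\le\bar aQ$;
\item[(iii)] every $w\in\Pi$ is a $gQ$-subgradient of $\Phi$ at $\omega$.
\end{enumerate}
Then a standard Gaussian vector is flat with probability at most $e^{-Q}$.
\end{lemma}

\begin{proof}
\emph{Passing to a random subspace.} Let $\Gamma$ be a $p\times(Q+1)$ standard Gaussian matrix. For a unit vector $\theta\in\mathbb R^{Q+1}$, the vector $\Gamma\theta$ is standard Gaussian and independent of the restriction $\Gamma_\theta$ of $\Gamma$ to $\theta^\perp$. Call $\theta$ \emph{good} if $\Gamma\theta$ is flat with a witness $\Pi$ such that
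\begin{equation}\label{eq:good}
\|\Gamma^{\top}w\|\le C_1\bar aQ\ \text{ for all }w\in\Pi,\qquad \mathrm{vol}_Q(\Gamma_\theta^\top\Pi)\ge(a\sqrt Q/C_1)^Q.
\end{equation}
Condition on a flat value of $\Gamma\theta$ and fix a witness. For a large absolute constant $C_1\ge1$, each condition in \eqref{eq:good} has probability at least $3/4$, for the following reasons.

For the first, $\Pi$ lies in a subspace of dimension at most $Q+1$, on which $\Gamma_\theta^\top$ has expected operator norm $O(\sqrt Q)$. Also $\|\Gamma^\top w\|\le|\ip{\Gamma\theta}w|+\|\Gamma_\theta^\top w\|$, so (ii) applies. For the second, by (i) the volume is at least $a^Q|\det B|$, where $B$ is a $Q\times Q$ standard Gaussian matrix. The variable $(\det B)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_Q$ variables, and $\E[(\chi_j^2)^{-1/4}]\lesssim j^{-1/4}$. Markov's inequality for $|\det B|^{-1/2}$ gives the claim.

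So each $\theta$ is good with probability at least $\frac12\Pr[\text{flat}]$. By Fubini's theorem, it suffices to show that for every fixed $\Gamma$ the good vectors have normalized spherical measure at most $e^{-Q}/2$.

\emph{Packing.} Put $r=\sqrt{g/\bar a}\le1$. For each good $\theta$ choose a witness $\Pi$, and let $\Pi_\theta=\Gamma^\top\Pi/(C_1\bar aQ)$. This is a subset of the unit ball. Let $\theta,\theta'$ be good, $y\in\Pi_\theta$ and $y'\in\Pi_{\theta'}$. Adding the two inequalities from (iii) gives $\ip{\theta-\theta'}{y-y'}\ge-2r^2$, and hence
\[
\|(\theta+y)-(\theta'+y')\|^2\ge\|\theta-\theta'\|^2-4r^2.
\]
If $\|\theta-\theta'\|\ge3r$, the right side exceeds $(2r)^2$. So the sets $\theta+\Pi_\theta+[0,r]\theta$ are disjoint as $\theta$ ranges over a maximal $3r$-separated set of good vectors.

Each of these sets has volume at least $r\bigl(a/(C_1^2\bar a\sqrt Q)\bigr)^Q$. All lie in the ball of radius $3$ in $\mathbb R^{Q+1}$, which has volume at most $(C/\sqrt Q)^Q$. The separated set therefore has at most $r^{-1}(C'\bar a/a)^Q$ elements. The caps of radius $3r$ around them cover the good vectors, and each cap has measure at most $(Cr)^Q$. Since $r^{Q-1}\le r^{Q/2}$, the good vectors have measure at most
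\[
(C''\sqrt r\,\bar a/a)^Q\le(C''c_0^{1/4})^Q.
\]
This is at most $e^{-Q}/2$ for small $c_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:regret}}\label{app:regret}

In this appendix the problem is finite, $\alpha=1/2$, and implicit constants may depend on $d$. Let $d'=2^{d+1}$. We use four published facts.

\begin{enumerate}\itemsep=0in
\item[(F1)] The dual of a set system of VC dimension $d$ has VC dimension less than $d'$ \citep{assouad}.
\item[(F2)] There is $\kappa=\kappa(d)\in(0,1)$ with the following property. For every finite set system of VC dimension at most $d'$, every probability measure on its ground set and every $\varepsilon\in(0,1)$, there is a list of $O(\varepsilon^{-2(1-\kappa)})$ points whose uniform distribution gives every set its measure to within $\varepsilon$ \citep{mww}.
\item[(F3)] A set system of VC dimension $d$ on $N$ points contains $O(\varepsilon^{-d})$ sets such that every set differs from one of them on at most $\varepsilon N$ points, for any $\varepsilon\in(0,1]$ \citep{haussler}.
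\item[(F4)] A sum $S$ of $N$ independent fair signs can be coupled with a standard Gaussian $\omega$ so that $|S-\sqrt N\omega|\le2+\omega^2/4$. This is Tusn\'ady's inequality; see \citet{carter}.
\end{enumerate}

\subsection{Reduction to One Window}

Fix a multiple $k$ of $3$ with $k\ge600/\kappa$, and put $\gamma=1/(20kdd')$. For a power of two $\tau\le T$, let $V$ be the least power of two with $V\ge\max\{1,V_{5\tau}\}$.

\begin{lemma}\label{lem:window}
There is $K_0=K_0(d)$ such that, with probability at least $1-2\delta$, the event of Lemma~\ref{lem:basic} holds and every power of two $\tau\le T$ with $V\ge(K_0H)^{1/\gamma}$ satisfies $R_{4\tau}-R_{2\tau}\le2V^{1/2-\gamma}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Lemma~\ref{lem:basic} gives $R_s\lesssim\sqrt{HV_s}+H$. So $R_2\lesssim H$, and a window with $V<(K_0H)^{1/\gamma}$ has $R_{4\tau}-R_{2\tau}\le\mathrm{poly}(H)$. Now $R_t$ is at most $R_2$ plus the sum of $R_{4\tau}-R_{2\tau}$ over the $O(H)$ powers of two $\tau\le t$. By \eqref{eq:growth}, $V_{s+1}+4H\le(1+2/s)(V_s+4H)$, and so $V_{5t}\le25(V_t+4H)$. Thus each of these windows has $V\lesssim V_t+H$, and Lemma~\ref{lem:window} completes the proof.
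\end{proof}

The rest of the appendix proves Lemma~\ref{lem:window}. Let $A$ be the largest power of two with $A\le V^\gamma$. By the choice of $K_0$, we may assume that $A\ge H$ and that $A$ exceeds any given constant depending on $d$. Set
\[
M=A^k,\qquad \eta=M^{-4},\qquad Q=M/A^4,\qquad g=A^{-40}M^{-1/2}.
\]
Note that $V\ge M^{20dd'}$.

In Appendices~\ref{app:chain} and~\ref{app:code} we fix an outcome in the event of Lemma~\ref{lem:basic}, and a window for which
\begin{equation}\label{eq:bad}
R_{4\tau}-R_{2\tau}>\sqrt V/A.
\end{equation}
In Appendix~\ref{app:gauss} we show that such outcomes have probability at most $\delta$. This suffices, since $\sqrt V/A\le2V^{1/2-\gamma}$.

\subsection{Large Regret Produces a Chain of Near-Ties}\label{app:chain}

By \eqref{eq:bounded}, $V\lesssim H\tau$, and so $M\le\tau$. By Lemma~\ref{lem:basic}, for all $t\le5\tau$,
\begin{equation}\label{eq:crude}
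t\mu(E_t)\le3V,\qquad\sum_{s<t}\mu(E_s\sd E_t)\le4V,\qquad\sum_{s<t}\mu(E_t\setminus E_s)\le3\sqrt{HV}.
\end{equation}
We use the rescaled measure $m=(\tau/V)\mu$, for which $m(E_t)\le3$ when $\tau\le t\le5\tau$.

\paragraph{The chain.} Cut $[\tau,5\tau)$ into $M$ equal slots, numbered $0,\dots,M-1$. We can choose a round $t_j$ in each slot $j$ so that the sets $G_j=E_{t_j}$ satisfy
\begin{equation}\label{eq:chain}
\sum_{i<j}m(G_j\setminus G_i)+\frac1\tau\sum_i\ \sum_{t_i<s<5\tau}m(E_s\setminus G_i)\le\eta.
\end{equation}
Indeed, for independent uniform choices, the last bound in \eqref{eq:crude} shows that the left side has mean $O(M^2\sqrt{H/V})$, which is less than $\eta$. Note that $t_0\le2\tau$ and $t_{M-1}\ge4\tau$.

Let $\Delta_j=m(G_{j-1}\setminus G_j)$ and $\Delta_{i,j}=\sum_{i<l\le j}\Delta_l$. By \eqref{eq:chain}, for $i\le j$,
\begin{equation}\label{eq:drops}
m(G_i\setminus G_j)\le\Delta_{i,j},\qquad|m(G_i)-m(G_j)-\Delta_{i,j}|\le\eta,\qquad\Delta_{0,M-1}\le4.
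\end{equation}
We have $E_s\sd G_j\subseteq(E_s\setminus G_i)\cup(G_i\setminus G_j)\cup(G_j\setminus E_s)$. Bounding the three parts by \eqref{eq:chain}, \eqref{eq:drops} and \eqref{eq:crude} respectively gives, for $i<j$,
\[
\sum_{t_i\le s<t_j}\mu(E_s\sd G_j)\le V\bigl(2\eta+8(j-i)\Delta_{i,j}/M\bigr).
\]
Therefore, by \eqref{eq:basic}, for every $u\in[t_i,t_j]$,
\begin{equation}\label{eq:local}
(R_{t_j}-R_u)+\bigl(X_u(G_j)-X_u(E_u)\bigr)\lesssim\sqrt{HV\bigl(\eta+(j-i)\Delta_{i,j}/M\bigr)}.
\end{equation}

\paragraph{Selecting the drops.} Sum \eqref{eq:local} over consecutive slots and compare with \eqref{eq:bad}. Since $H\le A$ and $M\sqrt\eta=1/M$, we get $\sum_j\sqrt{\Delta_j/M}\gtrsim A^{-3/2}$. The indices with $\Delta_j<A^{-4}/M$ contribute at most $A^{-2}$ to this sum. By Cauchy--Schwarz and \eqref{eq:drops}, there are $\Omega(M/A^3)$ other indices.

Let the \emph{anchor} $i(j)$ be the largest multiple of $A^6$ that is less than $j$. We can choose a set $J$ of exactly $Q$ indices $j>3M^{1/3}$ such that
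\begin{equation}\label{eq:J}
\Delta_j\ge A^{-4}/M,\qquad\Delta_{j-3M^{1/3},\,j}\le M^{-1/2},\qquad\Delta_{i(j),j}\le A^{10}/M.
\end{equation}
This is because, by Markov's inequality and \eqref{eq:drops}, the second condition excludes at most $12M^{5/6}$ indices and the third excludes at most $4M/A^4$.

Let $\lambda=4\tau M^{-2/3}$, which is the length of $M^{1/3}$ slots and a power of two. For $j\in J$, let $u_j$ be the largest multiple of $\lambda$ such that $u_j+\lambda$ is at most the first round of slot $j-1$. Then
\[
\tau\le t_{j-3M^{1/3}}\le u_j,\qquad u_j+\lambda\le t_{j-1}<t_j\le u_j+3\lambda.
\]
By \eqref{eq:local} and \eqref{eq:J}, both $G_{j-1}$ and $G_j$ are within $O(\sqrt{HV}M^{-7/12})$ of minimizing $X_{u_j}$. Since $M^{1/12}\ge A^{50}$,
\begin{equation}\label{eq:tie}
X_{u_j}(E)\le\min_{E'\in\CE}X_{u_j}(E')+g\sqrt V\qquad\text{for }j\in J,\ E\in\{G_{j-1},G_j\}.
\end{equation}

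\subsection{A Short Description of the Feedback}\label{app:code}

Split the loss as $X_u(E)=Y_u(E)-Z_u(E)$, where
\[
Z_u(E)=\sum_{s<u}\sum_i(2b^s_i-1)\indic{x^s_i\in E},\qquad Y_u(E)=\sum_{s<u}\sum_i2b^s_i\indic{x^s_i\in E\setminus E_s}.
\]
The noise $Z_u$ does not involve the leaders. All of the feedback is in $Y_u$. Let $P_u(E)=\sum_{s<u}\mu(E\setminus E_s)$. By \eqref{eq:freedman}, after discarding negligible events we may assume that
\begin{equation}\label{eq:YP}
|Y_u(E)-P_u(E)|\le\sqrt{HP_u(E)}+H\qquad\text{for all }u\le5T,\ E\in\CE.
\end{equation}

\begin{lemma}\label{lem:code}
Given $\mu$, $\CE$, $\tau$, $V$ and the set $\{u_j:j\in J\}$, a string of $O(M/A^5)$ bits suffices to specify functions $\hat Y_{u_j}:\CE\to\mathbb R$ such that, for all $j\in J$,
\[
\hat Y_{u_j}\ge Y_{u_j}\ \text{ on }\CE,\qquad\hat Y_{u_j}\le Y_{u_j}+g\sqrt V\ \text{ on }\{G_{j-1},G_j\}.
\]
\end{lemma}

\begin{proof}
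\emph{Decomposing the past.} For a dyadic interval of rounds $I=[s_I,s_I+|I|)$, let $I^+=I+|I|$ be the next interval of the same length. For $u=u_j$, let $\CI(u)$ consist of the maximal dyadic intervals with $|I|\ge\lambda$ and $I^+\subseteq[0,u+\lambda)$. These partition $[0,u)$. By maximality,
\[
u+\lambda-4|I|<s_I\le u+\lambda-2|I|.
\]
So $\CI(u)$ has at most two intervals of each length, and $O(\log M)$ in all. Moreover, $t_{j-1}$ and $t_j$ come after $I^+$ and are at most $s_I+6|I|$.

Fix $I\in\CI(u)$ and put
\[
\sigma=|I|/\tau,\qquad B=\sqrt{HV\sigma},\qquad\varepsilon=g/(A^2\sqrt\sigma)=A^{-42}(M\sigma)^{-1/2}<1/4.
\]
Let $s_I\le t\le\min\{s_I+6|I|,5\tau\}$. Then $\sum_{s_I\le s<t}\mu(E_s\sd E_t)\lesssim\sigma V$. If $\sigma\ge1/8$, this is the second bound in \eqref{eq:crude}. Otherwise $s_I\ge\tau/2$, and it follows from the first. Hence \eqref{eq:basic} gives
\begin{equation}\label{eq:debt}
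\sum_{s_I\le s<t}\mu(E_t\setminus E_s)\lesssim B.
\end{equation}

\emph{Describing one interval.} Let $r_I(x)=|\{s\in I:x\notin E_s\}|$. The contribution of $I$ to $P_u(E)$ is $P_I(E)=\int_Er_I\,d\mu$. Apply (F2) to the dual set system, with the empirical distribution of $(E_s)_{s\in I}$. This gives a list of $O(\varepsilon^{-2(1-\kappa)})$ members of $\CE$ that determines a function $\hat r_I$ with $|\hat r_I-r_I|\le\varepsilon|I|$ everywhere. In the same way obtain $\hat r_{I^+}$, and let
\[
U=\{x:\hat r_{I^+}(x)\le|I|/2\}.
\]

Each point of $U$ belongs to $E_t$ for at least a quarter of the rounds $t\in I^+$. So by \eqref{eq:debt}, the measure $\nu(E)=\int_{E\cap U}r_I\,d\mu$ has total mass at most $\frac4{|I|}\sum_{t\in I^+}P_I(E_t)\lesssim B$. Round this mass to a multiple of $\varepsilon B$, and apply (F2) to $\CE$ and the normalization of $\nu$. One integer of size $O(1/\varepsilon)$ and $O(\varepsilon^{-2(1-\kappa)})$ points of $\CX$ then determine a measure $\hat\nu$ with $|\hat\nu-\nu|\le C_2\varepsilon B$ on $\CE$, for a constant $C_2$.

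Each point outside $U$ has $r_{I^+}(x)\ge|I|/4$. So for every $j\in J$ with $I\in\CI(u_j)$ and for $E\in\{G_{j-1},G_j\}$, \eqref{eq:debt} gives $|I|\,\mu(E\setminus U)\le4P_{I^+}(E)\lesssim B$. Define
\[
\hat P_I(E)=\hat\nu(E)+C_2\varepsilon B+\int_{E\setminus U}\bigl(\hat r_I+\varepsilon|I|\bigr)\,d\mu.
\]
Then $\hat P_I\ge P_I$ on all of $\CE$. On these leaders, $\hat P_I-P_I\lesssim\varepsilon B=g\sqrt{HV}/A^2$.

\emph{Combining the intervals.} Let $\hat P_u=\sum_{I\in\CI(u)}\hat P_I$ and $\hat Y_u=\hat P_u+(H\hat P_u)^{1/2}+H$. By \eqref{eq:YP}, $\hat Y_u\ge Y_u$. For $u=u_j$ and $E\in\{G_{j-1},G_j\}$, we have $P_u(E)\le3\sqrt{HV}$ by \eqref{eq:crude}. Hence
\[
\hat Y_u(E)-Y_u(E)\lesssim\frac{g\sqrt{HV}\log M}{A^2}+H^{3/4}V^{1/4}+H\lesssim\frac{g\sqrt V}A,
\]
and so $\hat Y_u(E)-Y_u(E)\le g\sqrt V$.

\emph{Counting bits.} Each interval is described once, however many sets $\CI(u)$ contain it. A point of $\CX$ or a member of $\CE$ takes at most $H\le A$ bits. There are at most $5/\sigma$ intervals for each dyadic value of $\sigma$, and $M\sigma\ge M^{1/3}$. The total number of bits is therefore at most a constant times
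\[
\sum_\sigma\frac1\sigma\,A^{85}(M\sigma)^{1-\kappa}\lesssim A^{85}M^{1-\kappa/3}\le M/A^5.\qedhere
\]
\end{proof}

The \emph{code} of the outcome consists of the string in Lemma~\ref{lem:code} together with the following:
\begin{itemize}\itemsep=0in
\item for each multiple $u\le5\tau$ of $\lambda$, the number of $j\in J$ with $u_j=u$;
\item for each multiple $i<M$ of $A^6$, the set $G_i$ and the number of $j\in J$ with $i(j)=i$.
\end{itemize}
These take $O((M^{2/3}+M/A^6)H)=O(M/A^5)$ bits. So for given $\tau$ and $V$, the code belongs to a deterministic set of size at most $e^{Q/2}$. The set $J$ itself is not part of the code.

\subsection{The Old Noise Rules Out the Chain}\label{app:gauss}

Fix possible values of $\tau$ and $V$, and a set $G\in\CE$ with $m(G)\le3$. We bound the probability that \eqref{eq:bad} occurs with these values and with $G_0=G$.

Call an example \emph{hidden} if it lies in $G$ and belongs to a round before $\tau$. Condition on all the points, and on the coins of all examples that are not hidden. The hidden coins remain independent and fair. For $u\ge\tau$, write $Z_u=Z^{\rm hid}+Z_u^{\rm vis}$, where $Z^{\rm hid}$ is the contribution of the hidden examples. The function $Z^{\rm vis}_u$ is fixed by the conditioning.

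\paragraph{Gaussian approximation.} Outside negligible events that depend only on the points, there are at most $4V$ hidden examples, and for all $E,E'\in\CE$ the number of them in $E\cap E'$ is within $\eta V$ of $Vm(G\cap E\cap E')$.

By (F3), there is a subfamily of $\CE$ of size $O(\eta^{-d})$ such that each $E\in\CE$ differs from some member $\pi(E)$ on at most $\eta V$ hidden examples. By (F1) and Sauer's lemma, this subfamily divides the hidden examples into $p\lesssim\eta^{-dd'}\le V^{1/5}$ cells. Apply (F4) independently to the sum of the signs $2b-1$ in each cell. This gives a standard Gaussian vector $\omega\in\mathbb R^p$. Define $v(E)\in\mathbb R^p$ by
\[
v(E)_c=\sqrt{|c|/V}\ \indic{c\subseteq\pi(E)}\qquad\text{for each cell }c.
\]
Then $\ip{v(E)}{v(E')}$ is within $3\eta$ of $m(G\cap E\cap E')$. Outside negligible events, for all $E,E'\in\CE$,
\begin{equation}\label{eq:gauss}
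\bigl|Z^{\rm hid}(E)-\sqrt V\ip\omega{v(E)}\bigr|\le g\sqrt V,\qquad|\ip\omega{v(E)-v(E')}|\le\sqrt H\,\|v(E)-v(E')\|.
\end{equation}
For the first bound, replacing $E$ by $\pi(E)$ costs $O(\sqrt{H\eta V})$ by Hoeffding's inequality, and the coupling costs $O(pH)$ when all $\omega_c^2\le H$. The second is a Gaussian tail bound.

\paragraph{A convex function for each code.} Define
\[
\varphi_u(\omega')=\max_{E\in\CE}\Bigl\{\ip{\omega'}{v(E)}+\frac{Z^{\rm vis}_u(E)-\hat Y_u(E)}{\sqrt V}\Bigr\},\qquad
\Phi(\omega')=\sum_{j\in J}\bigl[\varphi_{u_j}(\omega')-\ip{\omega'}{v(G_{i(j)})}\bigr].
\]
The convex function $\Phi$ is determined by the code and the conditioned variables. We show that $\omega$ is flat for $\Phi$, in the sense of Lemma~\ref{lem:flat}, with
\[
a=A^{-3}M^{-1/2},\qquad\bar a=A^9M^{-1/2},
\]
and with $4g$ in place of $g$. These parameters are admissible, since $\bar a(a/\bar a)^4=Ag$. Write $v_j=v(G_j)$. The witness is
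\[
\Pi=\Bigl\{\sum_{j\in J}w_j\ :\ w_j\text{ lies on the segment from }v_j-v_{i(j)}\text{ to }v_{j-1}-v_{i(j)}\Bigr\}.
\]
It belongs to the finite collection of all parallelepipeds formed in this way from $Q$ triples of members of $\CE$.

\emph{Condition (i).} Since $G=G_0$, \eqref{eq:chain} gives $\ip{v_i}{v_j}=m(G_j)+O(\eta)$ for $i\le j$. Together with \eqref{eq:drops}, this shows that for $i\le j\le i'\le j'$,
\begin{equation}\label{eq:orth}
\|v_i-v_j\|^2=\Delta_{i,j}+O(\eta),\qquad\ip{v_i-v_j}{v_{i'}-v_{j'}}=O(\eta).
\end{equation}
The edges of $\Pi$ are $v_{j-1}-v_j$ for $j\in J$. By \eqref{eq:J} and \eqref{eq:orth}, the eigenvalues of their Gram matrix are at least $A^{-4}/M-O(M\eta)\ge a^2$.

\emph{Condition (ii).} By \eqref{eq:J} and \eqref{eq:orth}, both endpoints of the $j$th segment have norm $O(A^5/\sqrt M)$. Also $\ip{w_j}{w_{j'}}=O(\eta)$ when $i(j)\ne i(j')$, and at most $A^6$ indices share an anchor. So for $w\in\Pi$,
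\[
\|w\|^2\lesssim QA^{16}/M+Q^2\eta,\qquad|\ip\omega w|\lesssim Q\sqrt HA^5/\sqrt M,
\]
where the second bound uses \eqref{eq:gauss}. Since $A$ is large, $\|w\|^2\le\bar a^2Q$ and $|\ip\omega w|\le\bar aQ$.

\emph{Condition (iii).} Let $j\in J$ and $u=u_j$. By \eqref{eq:gauss} and Lemma~\ref{lem:code}, at $\omega'=\omega$ the expression in braces is at most $-X_u(E)/\sqrt V+g$ for every $E\in\CE$. For $E\in\{G_{j-1},G_j\}$ it is at least $-X_u(E)/\sqrt V-2g$. By \eqref{eq:tie}, these two sets therefore attain the maximum $\varphi_u(\omega)$ to within $4g$. So $v_{j-1}$, $v_j$ and their convex combinations are $4g$-subgradients of $\varphi_u$ at $\omega$. Summing over $j\in J$, every $w\in\Pi$ is a $4gQ$-subgradient of $\Phi$ at $\omega$.

\paragraph{The union bound.} For each fixed code, $\Phi$ does not depend on the hidden coins, and Lemma~\ref{lem:flat} shows that $\omega$ is flat with conditional probability at most $e^{-Q}$. There are at most $e^{Q/2}$ codes. So the probability that $\omega$ is flat for some code is at most $e^{-Q/2}\le e^{-H}$, which is negligible.

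Finally, there are $O(nT^2|\CE|)$ choices of $(\tau,V,G)$. In all we have discarded $(2nT|\CE|)^{O(1)}$ negligible events, whose union has probability at most $\delta$. Outside this union, and on the event of Lemma~\ref{lem:basic}, no window with $V\ge(K_0H)^{1/\gamma}$ satisfies \eqref{eq:bad}. This proves Lemma~\ref{lem:window}. \qed

\end{document}
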